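# The Price of the Value Search in the Surrogate Dual of an Integer Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the sign tests of the dual subproblem needed to solve the surrogate dual of a bounded, feasible mixed integer program with $m$ dualized constraints, to $\ell$ bits in the constraints and $L$ bits in the objective. One trial value can be resolved with $O(m\ell)$ tests. We give an interleaved search that solves the whole problem with $O((m\ell+L)\log L)$ tests, and a second that uses $O(m\ell+mL)$. For deterministic methods that see the program only through sign tests, and for $\ell\ge4\log m$, we prove three lower bounds. Every such method needs $\Omega(m\ell+L)$ tests, so the second search is optimal when $L=O(\ell)$. A method that resolves each trial value before leaving it needs $\Omega(m\ell L/\log(m\ell L))$ tests. Finally, no method attains $O(m\ell+L)$ for all parameters: for $\ell=\lfloor\sqr m\rfloor$ and $L=m\ell$, the first search is optimal to within a factor $O((\log\log L)^2)$.

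## 1 Introduction

We are concerned with the mixed integer program

$$\min\{cx \mid Ax\ge b,\ x\in X\}, \tag{MIP}$$

where $A$ has $m\ge2$ rows and the compact set $X$ carries the integrality requirements and any other easy constraints. Write $s(x):=Ax-b$ for the *slack* of $x$, and let $S:=\{u\ge0\mid eu=1\}$ with $e=(1,\dots,1)$. The surrogate dual has the value

$$v(SD):=\sup_{u\in S}\ \min\{cx\mid us(x)\ge0,\ x\in X\}. \tag{SD}$$

Sarin, Karwan and Rardin [14], Kim and Kim [10], and Boland, Eberhard and Tsoukalas [2] approach (SD) through the subproblem

$$V_\alpha(u):=\max\{us(x)\mid x\in X(\alpha)\},\qquad X(\alpha):=\{x\in X\mid cx\le\alpha\}, \tag{$P(\alpha,u)$}$$

with $\max\emptyset=-\infty$, and the convex problem $D(\alpha)$ of minimizing $V_\alpha$ over $S$. Since $v(SD)\le\alpha$ exactly when $v(D(\alpha))\ge0$, two searches arise, one over the values $\alpha$ and one over the multipliers $u$.

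Traditionally the two are nested, so that their costs multiply. The same product appears in the bisection method for quasiconvex programs [1, 3]. Methods that solve the surrogate relaxation itself [9, 11] move the value search into a harder subproblem, and the surrogate dual is NP-hard in any case [5]. The main proposal of [2] is to interleave the searches, changing $\alpha$ before $D(\alpha)$ is solved and keeping the points already found. Experiments there support this, and the best way to organize it is left open. Yang and Gupte [16] have recently experimented with a related alternating search. We know of no earlier bound that quantifies the gain from interleaving.

The implementation in [2] stops solving $P(\alpha,u)$ once its sign is known, and we take this as the unit of work. A *test* at $(\alpha,u)$ either returns the cost and slack of some $x\in X(\alpha)$ with $us(x)\ge0$, or reports that there is none. In the latter case the test is *negative*. We assume that (MIP) is feasible and scaled so that $0<cx\le1$ and $\|s(x)\|_\infty\le1$ on $X$. Given $\varepsilon=2^{-\ell}$ and $\delta=2^{-L}$, with integers $\ell\ge1$ and $L\ge2$, an *$(\varepsilon,\delta)$-solution* is a number $\hat\alpha$ with

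$$v(D(\hat\alpha))<0\qquad\text{and}\qquad v(D(\hat\alpha+\delta))\ge-\varepsilon. \tag{1}$$

Thus $\hat\alpha$ is a lower bound on $v(SD)$, while $\hat\alpha+\delta$ is an upper bound once $b$ is relaxed by $\varepsilon e$. With integer data, suitable tolerances give $v(SD)$ exactly (Remark 2). Logarithms are to base 2 unless written $\ln$.

One problem $D(\alpha)$ costs $O(m\ell)$ tests and one bisection costs $L$. We ask whether the surrogate dual costs their product or their sum. The answer is that interleaving comes within a factor $O(\log L)$ of the sum, that nested methods cannot escape the product by more than a logarithm, and that the sum itself is unattainable. In detail:

* Any deterministic rule that resolves one value in $T$ tests can be interleaved so as to solve (SD) in $O((T+L)\log L)$ tests (Theorem 1).
* A method that uses the geometry of the multipliers needs $O(m\ell+mL)$ tests (Theorem 2).

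The lower bounds concern deterministic methods that learn about the program only from tests, and they assume $\ell\ge4\log m$.

* Every method needs $\Omega(m\ell+L)$ tests (Proposition 2). Nested methods need $\Omega(m\ell L/\log(m\ell L))$, even if they reuse every point (Theorem 3).
* For $\ell=\lfloor\sqrt m\rfloor$ and $L=m\ell$, every method needs $\Omega((m\ell+L)\log L/(\log\log L)^2)$ tests (Theorem 4 and Corollary 1).

The last result may be unexpected. The maximum of $T$ numbers of $L$ bits can be found with $O(T+L)$ threshold questions [7], and convexity might be expected to give the same here.

Several ingredients come from elsewhere. Our rule for $\alpha$ is a backtracking bisection of the kind used in noisy search [6]. Restarting copies of a method on dyadic time intervals is borrowed from online learning [4]. Penalizing a doubtful cut in a log-concave density, instead of enforcing it, follows [13]. The lower bounds use resisting oracles in the sense of [12].

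Section 2 describes the two algorithms, and Sections 3 and 4 analyse them. Section 5 proves the lower bounds.

## 2 Interleaving the Multiplier and Value Searches

Both algorithms keep a lower bound $\underline\alpha$ and a step $\tau$, initially $0$ and $1$, and update them in the same way.

**Value rule.** Each iteration makes its tests at the least multiple of $\tau$ above $\underline\alpha$, namely $\alpha:=\tau(\lfloor\underline\alpha/\tau\rfloor+1)$.

* If some test is negative, set $\underline\alpha:=\alpha$ and $\tau:=2\tau$. Such an iteration is an *ascent*.
* Otherwise set $\tau:=\max\{\tau/2,\delta\}$. Such an iteration is a *round*.

Since $X(0)=\emptyset$, we always have $v(D(\underline\alpha))<0$. A returned point is *safe* if $cx\le\underline\alpha+\delta$, and a safe point stays safe. It therefore suffices to collect safe points whose slacks satisfy $\min_{u\in S}\max_x us(x)\ge-\varepsilon$.

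The first algorithm treats the search over multipliers as a black box.

**Definition 1** *A* multiplier search of length $T$ *is a deterministic rule that assigns a multiplier $u(R)\in S$ to each* run *$R$ of fewer than $T$ points. The empty sequence is a run, and appending to $R$ a point $x\in X$ with $u(R)s(x)\ge0$ gives a run. Every run $R$ of $T$ points must satisfy $\min_{u\in S}\max_{x\in R}us(x)\ge-\varepsilon$.*

We use Grünbaum's theorem [8] in the following form: a closed half-space containing the centroid of a convex body contains more than a third of its volume. It gives the classical centre of gravity bound [12].

**Proposition 1** *There is a multiplier search of length $2m(\ell+1)$.*

**Proof.** Let $u(R)$ be the centroid of $\{u\in S\mid us(x)<0\text{ for all }x\in R\}$, or any point of $S$ if this set is empty. Each new point multiplies the volume of the set by at most $2/3$. If $u^*s(x)<-\varepsilon$ for all $x\in R$, the set contains $(1-\varepsilon/2)u^*+(\varepsilon/2)S$. This has relative volume $(\varepsilon/2)^{m-1}>(2/3)^{2m(\ell+1)}$, so $R$ has fewer than $2m(\ell+1)$ points. ■

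The difficulty is that a run is useless until all of its points are safe, and the wait for this is unknown. We therefore keep one copy of the search for each possible length of the wait.

**Algorithm SDI**

**Step 0.** Set $r:=0$ and $J:=\lfloor\log 3L\rfloor$, and store the empty run.

**Step 1.** Let $R$ be a longest stored run whose points are all safe.
**If** $R$ has $T$ points **then** stop and return $\underline\alpha$.
For each $j\in\{0,\dots,J\}$ such that $2^j$ divides $r$, set $R_j:=R$.

**Step 2.** For each $j$ such that $R_j$ has fewer than $T$ points, test $(\alpha,u(R_j))$.

**Step 3.** **If** no test was negative **then** append each returned point to its $R_j$, store the new runs, and set $r:=r+1$.
Apply the value rule and go to Step 1.

The second algorithm uses every point at once, safe or not, but lets no single point do much harm. It keeps a convex, positively homogeneous function $\varphi$ on $\mathbb R^m_+$ and the body $K:=\{u\ge0\mid\varphi(u)\le1\}$.

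**Algorithm SDG**

**Step 0.** Set $\varphi(u):=eu$.

**Step 1.** **If** the safe points returned so far satisfy $\min_{u\in S}\max_x us(x)\ge-\varepsilon$ **then** stop and return $\underline\alpha$.

**Step 2.** Test $(\alpha,\bar u/e\bar u)$, where $\bar u$ is the centroid of $K$.

**Step 3.** **If** the test returned a slack $s\ne0$ **then** replace $\varphi(u)$ by $\varphi(u)+\max\{us,0\}/h$, where $h:=\max_{u\in K}us$.
Apply the value rule and go to Step 1.

Here $h>0$, because $\bar u$ is interior to $K$ and $\bar us\ge0$.

## 3 On the Settling of Trial Values

Number the rounds $0,1,2,\dots$, and let $\alpha_r$ be the trial value of round $r$. Call round $r$ *settled* once $\alpha_r\le\underline\alpha+\delta$. All points returned in a settled round are safe.

**Lemma 1** *Under the value rule the following hold at all times.*

1. *We have $\tau\le1$, and there have been no more ascents than rounds.*
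2. *While round $r$ is unsettled, every later trial value is at most $\alpha_r$.*
3. *At most $2L$ rounds are unsettled.*

**Proof.** With $\tau=1$ the trial value is $1$, and no test there is negative because (MIP) is feasible. Hence $\tau\le1$. An ascent doubles $\tau$ and a round at most halves it, which gives part 1.

A round with step $\delta$ is settled immediately. So let round $r$ have step $\tau_r\ge2\delta$. While it is unsettled we have $\alpha_r-\tau_r\le\underline\alpha<\alpha_r$. An ascent with step $\tau_r$ would set $\underline\alpha=\alpha_r$, so the step cannot exceed $\tau_r$ during this time. The step therefore divides $\alpha_r$, and part 2 follows.

During the same time, each further round with step $\tau_r$ needs a fresh ascent with step $\tau_r/2$. Two such ascents would raise $\underline\alpha$ to $\alpha_r$. Thus at most two rounds of any given step are unsettled together. The steps $2\delta,4\delta,\dots,1$ are $L$ in number, which gives part 3. ■

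The next lemma concerns Algorithm SDG only. It shows that Step 3 removes a fixed fraction of $K$ but keeps all of $K/2$.

**Lemma 2** *An update in Step 3 of SDG at most doubles $\varphi$, leaves it unchanged where $us\le0$, and multiplies the volume of $K$ by at most $5/6$.*

**Proof.** See the Appendix. ■

## 4 Complexity Analysis for Algorithms SDI and SDG

**Theorem 1** *With any multiplier search of length $T$, Algorithm SDI returns an $(\varepsilon,\delta)$-solution after at most $8(2T+L)\log 6L$ tests. In particular, $O((m\ell+L)\log L)$ tests suffice.*

**Proof.** If the algorithm stops, its output satisfies (1) by Definition 1. Suppose that rounds $0,\dots,N$ are all carried out. We show that $N<8T+4L$.

For $r<N$, let $r^+$ be the first round in $\{r+1,\dots,N\}$ at whose start $r$ is settled. By Lemma 1, part 3, it exists for all but at most $2L$ values of $r$. When it exists, call $I(r):=\{r,\dots,r^+-1\}$ the *span* of $r$. By part 2, every round in $I(r)$ has trial value at most $\alpha_r$, and so is settled by the start of round $r^+$. Hence any two spans are nested or disjoint.

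By part 3, a round lies in at most $2L+1\le3L$ spans. The spans thus have total length at most $3LN$, and at most $N/2$ of them are longer than $6L$. Call the others *short*. The maximal short spans are disjoint and cover at least $N/2-2L$ rounds.

Let $g(r)<T$ be the length of the run $R$ chosen at the start of round $r$. The function $g$ is nondecreasing. Take a short span $I=I(r)$, and let $j$ be largest with $2^{j+1}-1\le|I|$. Then $j\le J$ and $2^j>|I|/4$. Moreover $I$ contains a block of $2^j$ consecutive rounds whose first index is divisible by $2^j$.

At the start of this block, $R_j$ is a run of at least $g(r)$ safe points. It gains one point in each round of the block unless it reaches length $T$. All these points are safe at the start of round $r^+$. Since $g(r^+)<T$, we obtain

$$g(r^+)\ge g(r)+2^j>g(r)+|I|/4.$$

Summing over the maximal short spans gives $T>g(N)\ge(N/2-2L)/4$, as claimed.

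There are therefore at most $8T+4L$ rounds, and no more ascents than that. Each iteration makes at most $J+1\le\log6L$ tests. The last assertion follows from Proposition 1. ■

**Theorem 2** *Algorithm SDG returns an $(\varepsilon,\delta)$-solution after at most $8m(\ell+2L+1)+4L+2$ tests.*

**Proof.** Suppose that Step 1 does not stop when $N$ rounds have been made. Then some $u^*\in S$ has $u^*s(x)<-\varepsilon$ for all safe $x$. Let $K_0$ be the initial body and put $Z:=(u^*+\varepsilon K_0)/2\subseteq K_0$.

We have $us(x)\le0$ for all $u\in Z$ and all safe $x$. So only unsafe points have changed $\varphi$ on $Z$, and there are at most $2L$ of these by Lemma 1. Lemma 2 gives $\varphi\le4^L$ on $Z$, that is, $K\supseteq4^{-L}Z$.

A point with zero slack cannot be safe here, so at least $N-2L$ updates have been made. Comparing volumes,

$$(5/6)^{N-2L}\ge2^{-m(\ell+2L+1)}.$$

Since $(5/6)^4<1/2$, this gives $N\le4m(\ell+2L+1)+2L$. The total number of rounds is at most one more than this bound, and Lemma 1, part 1, completes the proof. ■

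**Remark 1** Centroids are hard to compute, but Theorem 1 does not depend on them. Vaidya's method [15] gives a multiplier search of length $O(m(\ell+\log m))$ that uses polynomially many arithmetic operations. With it, SDI has polynomial overhead per test.

**Remark 2** Suppose that, before scaling, the costs are integers in $\{1,\dots,C\}$ with $C\ge4$, and the slacks are integer vectors with $\|s(x)\|_\infty\le\Delta$. By Cramer's rule, a negative value of $D(\alpha)$ is at most $-1/((m+1)!\,\Delta^m)$. Divide the slacks by $\Delta$ and the costs by $2^L$, where $L=\lceil\log C\rceil$. For a suitable $\ell=O(m\log m\Delta)$, the second condition in (1) then forces $v(D(\hat\alpha+\delta))\ge0$. Both algorithms return a multiple of $\delta$, so $v(SD)=\hat\alpha+\delta$. In particular, SDG finds $v(SD)$ exactly with $O(m^2\log m\Delta+m\log C)$ tests.

## 5 Lower Bounds on the Number of Tests

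In this section a method is deterministic, knows only $m$, $\ell$ and $L$, and must output an $(\varepsilon,\delta)$-solution for all admissible answers to its tests. We assume $m\ge9$ and $\ell\ge4\log m$.

### 5.1 Building Instances

An adversary will create *points*, each a rational pair of a cost and a slack. Any finite set of points is an integer program with one multiple choice constraint: take $X$ to be the set of unit vectors, the slacks to be the columns of $A$, and $b=0$. A *zero point* is a point with slack $0$.

Describe $u\in S$ by the coordinates $y_i:=mu_i$ for $1\le i\le m-1$. Every $y\in[0,1]^{m-1}$ arises in this way. A *cut* is an affine function $f(y)$ whose coefficients and constant term are rationals in $[-2,2]$. It defines a slack $s$ with $\|s\|_\infty\le1$ by $us=f(y)/4m$.

A cut *spares* a box in $[0,1]^{m-1}$ if $f\le-\tfrac12\,2^{-\ell/2}$ on the box. In that case $us<-\varepsilon$ on the box, because $2^{\ell/2}\ge m^2>8m$.

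**Lemma 3** *Suppose that all answers so far are correct for the points created so far. Let $a\ge0$ and $\tau\ge2\delta$ satisfy $a+\tau\le1$. Suppose that every negative test had trial value at most $a$, and that the cuts of all points of cost less than $a+\tau$ spare a common nonempty box. Then the method cannot yet stop.*

**Proof.** Complete the instance by adding a zero point of cost $a+\tau/2$, or alternatively one of cost $1$. Both instances are feasible and agree with all answers. In the first, (1) requires $\hat\alpha<a+\tau/2$. In the second, $v(D(\alpha))<-\varepsilon$ for all $\alpha<a+\tau$, so (1) requires $\hat\alpha\ge a+\tau-\delta\ge a+\tau/2$. ■

We also need the standard *quartering game*, which starts with the box $[0,1]^{m-1}$. Given a tested point $y$, take a longest side of the box, say in coordinate $i$ with midpoint $z$. Answer with the cut $\pm(y_i-z)$, choosing the sign that makes it nonnegative at the tested point. Then keep the end quarter of that side on which the cut is negative. For $T_0:=(m-1)\lfloor\ell/4\rfloor$ tests, all these cuts spare the current box.

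**Proposition 2** *Every method needs at least $\max\{T_0,L\}$ tests on some instance.*

**Proof.** For the first bound, answer negatively when $\alpha<1/2$, and otherwise play the quartering game with points of cost $1/2$. Apply Lemma 3 with $a=\tau=1/2$.

For the second, start with $a=0$ and $\tau=1$, and halve $\tau$ at each test. If $\alpha\ge a+\tau$, return a zero point of cost $a+\tau$. Otherwise answer negatively and add $\tau$ to $a$. Lemma 3 applies as long as at most $L-1$ tests have been made. ■

### 5.2 Methods That Resolve Each Trial Value

Call a method *nested* if, after a test at $\alpha$, it tests no other value until $\alpha$ is resolved. This means that a test at $\alpha$ has been negative, or that the points of cost at most $\alpha$ returned at any time prove $v(D(\alpha))\ge-\varepsilon$. The choice of values and multipliers is otherwise free.

**Theorem 3** *Every nested method needs at least $T_0\lfloor(L-1)/\log(2m\ell L)\rfloor$ tests on some instance. With Proposition 2, this gives a lower bound of $\Omega(m\ell L/\log(m\ell L))$.*

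**Proof.** Let $P:=\lfloor(L-1)/\log(2m\ell L)\rfloor$ and $\tau_p:=(2m\ell L)^{-p}$. Start in phase $p=1$, with $a=0$ and a zero point of cost $\beta=1$. In phase $p$, answer a test at $\alpha$ as follows.

* If $\alpha\ge\beta$, return the zero point of cost $\beta$.
* If $\alpha<a+\tau_p$, answer negatively and add $\tau_p$ to $a$.
* Otherwise start a new quartering game with points of cost $a+\tau_p$, and play it for $T_0$ tests. Then create a zero point of cost $\beta:=a+\tau_p$ and begin phase $p+1$.

Consider the first $PT_0-1<m\ell L$ tests. Phase $p$ begins with $\beta=a+\tau_{p-1}$, and with all points costing at least $\beta$. During the phase, $a$ grows by less than $\tau_{p-1}/2$. So $a+\tau_p\le\beta$, and no point costs less than $a+\tau_p$. In particular all negative answers are correct.

During a quartering game, the only points of cost at most $\alpha$ are those of the game. They do not resolve $\alpha$, so the method must stay at $\alpha$. Each phase thus takes at least $T_0$ tests, and $p\le P$ throughout. Since $\tau_P\ge2\delta$, Lemma 3 applies with $\tau=\tau_p$. ■

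### 5.3 The Value Search Cannot Be Made Additive

We now allow arbitrary interleaving. Let $k\ge20$ be an integer and $W$ a real number such that

$$4^k\le\ell\le m\,k^{-3k},\qquad 2\le W\le k,\qquad L\ge W\exp(-k/W)\,m\ell. \tag{2}$$

We construct an adversary that survives $Q:=\lfloor Wm\ell/200\rfloor$ tests.

The idea is as follows. The adversary keeps a base box $B_0$ and one alternative box for each of $k$ time scales. It arranges that each test makes progress against at most one box. A test aimed at $B_0$ is put off with a point that is slightly too expensive to matter, which uses up two bits of the value range. If the method neglects a time scale, the adversary cheaply moves to the box of that scale and recovers the bits. If the method neglects none, it has very few tests left to aim at $B_0$.

**Parameters.** For $1\le j\le k$ put

$$N_j:=3^k\ell\,(3k^2)^j,\quad n_j:=3^{k-j},\quad M_j:=N_j/n_j,\quad \gamma_j:=4^{-3n_j},\quad r_j:=\lfloor\ell/(12n_j)\rfloor,$$

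and let $\gamma_{k+1}:=1/4$. Since $\ell\ge4^k\ge12n_j$, we have

$$\gamma_{j+1}=4^{-n_j},\qquad\gamma_j=\gamma_{j+1}^3,\qquad r_j\ge\ell/(24n_j),\qquad\gamma_j\ge\gamma_j^{r_j}\ge2^{-\ell/2}. \tag{3}$$

**Windows.** For each $j$, divide the sequence of tests into consecutive *windows of order $j$*, each of $N_j$ tests. Windows of different orders are nested or disjoint. Every test will receive a *rank* in $\{0,\dots,k\}$. A test is *open* when it is made, and may later be *closed*.

**Slots.** For each $j$ there is a list of *slots* $(i,\lambda)$, where $i$ is a coordinate and $\lambda$ a length. To form it, take a group of $N_k$ unused coordinates. List them with $\lambda=1$, then again in the same order with $\lambda=\gamma_j$, and so on up to $\lambda=\gamma_j^{r_j-1}$. Continue with a new group whenever more slots are needed. Any $N_k$ consecutive slots have distinct coordinates.

A box is *at position $p$ in list $j$* if its side in each coordinate of that list has length $\gamma_j^{\nu}$, where $\nu$ counts the occurrences of the coordinate among the first $p$ slots. A box can always be shrunk to a later position. All shrinking is done with rational endpoints.

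**State.** The adversary keeps boxes $B_0,\dots,B_k$, counters $p_1,\dots,p_k$, and a number $a$. Initially $B_0=[0,1]^{m-1}$, $p_j=0$ and $a=0$. The current window of order $j$ owns the box $B_j$ and a coordinate of $y$, which we call $t_j$. We put $t_0:=0$ and $t_{k+1}:=1$. The following will hold at every test.

* **(I1)** On $B_q$ we have $t_j=0$ for $j\le q$ and $t_j=1$ for $j>q$.
* **(I2)** In list $j$, the box $B_q$ is at position $p_j$ if $q<j$, and at position $p_j+M_j$ if $q>j$. The box $B_j$ was at position $p_j$ when its window began.

**Adversary** (Steps 1 to 3 are carried out for each test $(\alpha,u)$)

**Step 1.** For $j=k,\dots,1$, **if** a window of order $j$ begins **then**:

* let $B_j$ be a copy of $B_0$, shrunk to position $p_{j'}+M_{j'}$ in each list $j'<j$;
* take an unused coordinate as $t_j$, and restrict it to $1$ in $B_0$ and to $0$ in $B_j,\dots,B_k$.

**Step 2.** Let $U$ be the number of open tests of rank $0$, and $N$ the number of completed windows of order $1$. Put

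$$\tau:=\tfrac12\,4^{-U}(4Q)^{-N}. \tag{4}$$

(a) **If** $\alpha<a+\tau$, give the test rank $0$. Return an existing point that is an admissible answer, or answer negatively if there is none. Set $a:=a+\tau$.

(b) **Otherwise** let the rank be the least $j\ge0$ such that $t_{j+1}\ge\gamma_{j+1}$ at $u$. Return a new point of cost $a+\tau$ with the following cut $f$.

If $j=0$, take $f:=t_1-\gamma_1$.

If $j\ge1$, the test uses a slot of list $j$. The first $n_j$ tests of rank $j$ in the current window of order $j$ use slot number $p_j+1$, the next $n_j$ use number $p_j+2$, and so on. Let the slot be $(i,\lambda)$. In coordinate $i$, let $z_q$ be the midpoint of the side of $B_q$, and let $w$ be the length of the side of $B_j$. Put

$$\eta:=y_i-\sum_{q=0}^k(t_{q+1}-t_q)z_q,\qquad f:=\sigma\eta+\tfrac w4\,t_{j+1}-\lambda t_j-\lambda\gamma_j, \tag{5}$$

where $\sigma=\pm1$ is chosen so that $\sigma\eta\ge0$ at $u$. Shrink the side of $B_j$ to the end quarter on which $\sigma(y_i-z_j)\le-w/4$.

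**Step 3.** For $j=1,\dots,k$, **if** a window of order $j$ ends **then** proceed as follows. Let $F$ be the number of its open tests of rank at most $j$, and $G$ the number of its tests of rank $j$. **If** $G\le F/W$, *accept* the window:

* close those $F$ tests and replace $B_0$ by $B_j$;
* add $\lceil G/n_j\rceil$ to $p_j$, and add $M_{j'}$ to $p_{j'}$ for each $j'<j$;
* shrink $B_0$ to position $p_j$ in list $j$, and shrink $B_{j+1},\dots,B_k$ to position $p_{j'}+M_{j'}$ in each list $j'\le j$.

Whether or not the window is accepted, discard its box $B_j$.

Steps 1 and 3 establish (I1) and (I2), and Step 2 changes only the box $B_j$, and only in list $j$. Note that $p_j$ is constant during a window of order $j$, and that such a window uses at most $M_j\le N_k$ slots. The shrinking of $B_0$ in Step 3 is possible because a used slot $(i,\lambda)$ still has a side of length at least $\lambda4^{-n_j}\ge\lambda\gamma_j$.

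**Lemma 4** *The sum of $G$ over all accepted windows is at most $Q/W$. Between tests, $U\le Q\exp(-k/W)+N_k$.*

**Proof.** An accepted window closes at least $WG$ tests, and no test is closed twice. This gives the first claim.

For the second, let $O_j$ count the open tests of rank at most $j$ that lie in completed windows of order $k$. Consider a window of order $j$ that contains one of them. Neither this window nor any window containing it was accepted. So its open tests of rank at most $j$ are the $F$ tests counted when it ended. These include all its $G>F/W$ tests of rank $j$, since a window of lower order cannot close such a test.

Summing over these windows gives $O_{j-1}\le(1-1/W)O_j$, and hence $O_0\le Q\exp(-k/W)$. At most $N_k$ tests lie outside the completed windows of order $k$. ■

**Lemma 5** *During $Q$ tests the adversary uses fewer than $m-1$ coordinates.*

**Proof.** See the Appendix. ■

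**Lemma 6** *Each function $f$ in Step 2(b) is a cut and is nonnegative at the tested multiplier. Between tests, every cut spares $B_0$, except possibly the cuts of open tests of rank $0$.*

**Proof.** Collecting terms in (5) shows that all coefficients lie in $[-2,2]$. Every box is at all times a subset of some box that existed just before. So a cut that spares all boxes at one moment does so for ever.

Let the rank be $j\ge1$. The side of $B_j$ has been quartered at most $n_j-1$ times in this slot, so $\lambda\gamma_{j+1}\le w/4\le\lambda/4$. At the tested multiplier, $t_{j+1}\ge\gamma_{j+1}$ and $t_j<\gamma_j$. By (3), the value of the cut there is

$$f\ge\lambda\gamma_{j+1}^2-2\lambda\gamma_j=\lambda\gamma_{j+1}^2(1-2\gamma_{j+1})\ge0.$$

By (I1), $\eta=y_i-z_q$ on $B_q$. There are three cases.

* If $q<j$, then $t_j=t_{j+1}=1$ on $B_q$, and its side has length $\lambda$ by (I2). So $f\le\lambda/2+\lambda/4-\lambda-\lambda\gamma_j$.
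* If $q=j$, then $t_j=0$ and $t_{j+1}=1$. On the shrunken box, $f\le-\lambda\gamma_j$.
* If $q>j$, then $t_j=t_{j+1}=0$, and the side has length $\lambda\gamma_j$ by (I2). So $f\le-\lambda\gamma_j/2$.

Since $\lambda\gamma_j\ge\gamma_j^{r_j}\ge2^{-\ell/2}$, the cut spares all boxes.

A cut of rank $0$ is nonnegative at the tested multiplier by the definition of the rank. It equals $-\gamma_1$ on $B_1,\dots,B_k$ and so spares them. Suppose that its test is later closed by a window of order $j$. That window contains the test, so the boxes $B_j,\dots,B_k$ existed when the cut was made. After the acceptance every remaining box is a subset of one of these. From then on the cut spares all boxes. ■

**Lemma 7** *All costs lie in $(0,1)$ and all answers remain correct. Let $a^*$ be the value of $a$ after $Q$ tests, and let $\tau^*$ be the value of (4) at that time. Then $2\delta\le\tau^*$ and $a^*+\tau^*<1$. Every point created by a test of rank $0$ that is still open costs more than $a^*+\tau^*$.*

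**Proof.** After a negative answer at $\alpha$ we have $a>\alpha$, and all later points cost more than $a$. So negative answers remain correct. The other answers are admissible by Lemma 6.

Regard $a^*+\tau^*$ as the value of $a$ after one further test of type 2(a). Take a test of rank $0$ that is still open at the end, and let $\tau$ be its step. Any later acceptance that closed an earlier test would have closed this one too. So $U$ never again falls below its value at this test.

Within one window of order $1$, each test of rank $0$ increases $U$ by one. The later tests of rank $0$ in the same window therefore have steps summing to at most $\tau/3$. Each of the at most $Q$ tests in later windows has step at most $\tau/4Q$. So the later tests increase $a$ by less than $\tau$ in total, which proves the last claim.

The same estimate, applied from the first test, bounds $a^*+\tau^*$ and every cost by $\frac12(\frac43+\frac14)<1$.

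It remains to bound $\tau^*$. By (2) we have $4Q\le m^2\le2^\ell$ and $N\le Q/N_1\le3^{-k}m$. We also have $2+2N_k\le m\le3^{-k}m\ell$. Lemma 4 and (2) then give

$$\log(2/\tau^*)=2+2U+N\log4Q\le\frac{L}{100}+2\cdot3^{-k}m\ell\le L,$$

where the last step uses $L\ge2\exp(-k/2)\,m\ell$. ■

We can now prove the main lower bound.

**Theorem 4** *Let $\ell\ge4\log m$, and let $k\ge20$ and $W$ satisfy (2). Then every deterministic method that sees the program only through tests needs more than $\lfloor Wm\ell/200\rfloor$ tests on some instance.*

**Proof.** Suppose that a method always stops within $Q$ tests. By adding idle tests we may assume that it makes exactly $Q$. Run it against the adversary, as Lemma 5 permits. By Lemma 7, no point of cost less than $a^*+\tau^*$ comes from an open test of rank $0$. By Lemma 6, the cuts of all such points spare the nonempty box $B_0$. Lemma 3, applied with $a^*$ and $\tau^*$, shows that the method cannot stop. ■

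**Corollary 1** *Let $\ell=\lfloor\sqrt m\rfloor$ and $L=m\ell$. As $m\to\infty$, the worst-case number of tests of the best deterministic method is*

$$\Omega\!\left((m\ell+L)\frac{\log L}{(\log\log L)^2}\right)\qquad\text{and}\qquad O\big((m\ell+L)\log L\big).$$

**Proof.** Take $k=\lfloor\ln m/(6\ln\ln m)\rfloor$ and $W=k/\ln k$. For large $m$ we have $k^{3k}\le\sqrt m$ and $4^k\le\ell$. Also $W\exp(-k/W)=1/\ln k\le1$, so (2) holds. Now apply Theorems 4 and 1. ■

## 6 Future Work

For $m\ge9$ and $\ell\ge4\log m$, our results determine the deterministic complexity to within a factor $O(\log L)$. They determine it to within a constant when $L=O(\ell)$. We have not found the exact order for $\ell\ll L\ll m\ell$, and a factor $(\log\log L)^2$ remains in Corollary 1.

Our lower bounds do not cover randomized methods, or methods that solve $P(\alpha,u)$ to optimality. An optimal solution also gives an upper bound on $V_{\alpha'}(u)$ for every $\alpha'\le\alpha$, and it would be interesting to know whether this information can remove the factor in Theorem 4. We have not tested either algorithm numerically.

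## 7 Appendix

**Proof of Lemma 2.** Homogeneity gives $us\le h\varphi(u)$ for $u\ge0$, and the first two claims follow.

Let $\mu$ be the measure on $\mathbb R^m_+$ with density $\exp(-\varphi)$. For every convex cone $H$, homogeneity gives $\mu(H)=m!\operatorname{vol}(K\cap H)$. Take $H:=\{u\ge0\mid us\ge0\}$. It contains the centroid of $K$, so $\mu(H)\ge\mu(\mathbb R^m_+)/3$ by Grünbaum's theorem.

Choose $v\in K$ with $vs=h$. For $\theta\ge0$, translation by $\theta v$ maps $H$ into $\{u\ge0\mid us\ge\theta h\}$, and $\varphi(u+\theta v)\le\varphi(u)+\theta$. Hence $\mu\{us\ge\theta h\}\ge\exp(-\theta)\mu(H)$. The update reduces $m!\operatorname{vol}K$ by

$$\int\big(1-\exp(-\max\{us,0\}/h)\big)\,d\mu=\int_0^\infty\exp(-\theta)\,\mu\{us\ge\theta h\}\,d\theta\ge\frac{\mu(H)}2\ge\frac{m!\operatorname{vol}K}6.\qquad■$$

**Proof of Lemma 5.** An accepted window of order $j$ adds at most $G+n_j$ to $n_jp_j$. An accepted window of higher order adds $N_j$ to it. At most $Q/N_q$ windows of order $q$ are completed. Moreover $n_j/N_j\le1/(3k^2)$ and $\sum_{q>j}N_j/N_q\le2/(3k^2)$. With Lemma 4 this gives, at all times,

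$$\sum_{j=1}^kn_j(p_j+M_j)\le\frac QW+\frac Qk+2N_k\le\frac{m\ell}{100}+2N_k.$$

List $j$ uses at most $(p_j+M_j)/r_j+N_k$ coordinates. By (3), the lists together use at most

$$\frac{24}{\ell}\Big(\frac{m\ell}{100}+2N_k\Big)+kN_k\le\frac{24m}{100}+(k+1)N_k$$

coordinates. The windows use at most $k+2Q/N_1\le N_k+m/100$ more. Finally, (2) gives

$$(k+2)N_k=(k+2)\,\ell\,(9k^2)^k\le(k+2)(9/k)^k\,m\le m/100.$$

The total is at most $26m/100<m-1$. ■
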